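\documentclass[smallextended,natbib]{svjour3}
\usepackage{amsmath,amssymb,latexsym,bm}
\newcommand{\tr}{^{\prime}}
\newcommand{\one}{\bm 1}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\begin{document}

\title{The information in the margins of two-way tables and the limits of Ecological Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The information in the margins}
\institute{}
\maketitle

\begin{abstract}
The paper determines what can be learned from the margins of a collection of $R\times C$ tables with common conditional row distributions, for arbitrary row totals. The first part shows that, for a table of size $n$, the divergence between two distributions of the column totals is equivalent to an explicit Euclidean distance between $2R-1$ moment tensors, the $k$th having weight $n^{-k}$; exact constants are obtained for large tables. The second part shows that the exact multinomial likelihood, with probabilities bounded away from 0, attains the resulting bound whatever the number, size and composition of the local units. This gives necessary and sufficient conditions for consistent Ecological Inference and local minimax rates. Goodman's rank condition turns out not to be necessary. For transition matrices of rank $R$, two suitable compositions of the units are enough, however large $R$ is. A single composition is enough if and only if the row shares are distinct and the reciprocals of the unit sizes have infinite sum, although means and covariances then fail to determine the matrix.
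\keywords{Marginal likelihood \and Identifiability \and Poisson multinomial distribution \and Kakutani's dichotomy \and Minimax rates}
\end{abstract}

In the basic model of Ecological Inference, a voter who chose option $i$ at one election chooses option $j$ at the next with a probability $p_{j\mid i}$ that is the same in all polling stations, and only the totals of the two elections in each station are known. \cite{Plackett77} found that the likelihood of the margins of one $2\times2$ table says little about association. \cite{Goodman} showed that, with many tables, the $p_{j\mid i}$ can be estimated by regression, provided that the vectors of row totals span the whole space.

\cite{Forcina25} returned to the exact likelihood in order to understand when Ecological Inference is possible. He argued informally that maximum likelihood is inconsistent for one $R\times C$ table and, for a collection of tables, proposed a scoring algorithm which was slightly more accurate, in a simulation, than regression and than a version of the method of \cite{BrownPayne}. The exact likelihood was studied in the $2\times2$ case by \cite{Wakefield} and \cite{Steel}. \cite{Voldoire} made it usable on national elections and found that its normal approximation can lead to different conclusions. These works leave open which collections of row totals allow the $p_{j\mid i}$ to be recovered, how accurately, and whether the exact likelihood succeeds whenever some method does. The usual likelihood asymptotics do not settle the matter, because the number and the size of the units may both be large and the information may be of very different orders in different directions.

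In this paper we answer these questions within the multinomial model. Let $\bm r_h$ be the vector of row totals of unit $h$, $n_h$ its size, and $\bm p_i$, $\bm q_i$ the rows of two transition matrices $P$, $Q$. Everything depends on
\begin{equation}\label{dist}
d(P,Q)^2=\sum_{h=1}^s\ \sum_{k=1}^{2R-1}\frac1{n_h^{k}}\Big\|\sum_{i=1}^R r_{hi}\big(\bm q_i^{\otimes k}-\bm p_i^{\otimes k}\big)\Big\|^2 .
\end{equation}
No procedure can reliably tell $P$ from $Q$ when $d(P,Q)$ is small, and the maximum likelihood estimate is within a bounded $d$-distance of the truth, uniformly over all row totals. Regression uses the term $k=1$ of (\ref{dist}) and the normal approximation the terms $k\le2$; the range $k\le 2R-1$ cannot be shortened.

The closest mathematical results concern two other problems. \cite{Roos}, \cite{DKT} and \cite{DKS} bound the total variation distance between sums of independent multinomial trials through their moments. To add information over many units we need instead two-sided bounds on a divergence, of the exact order in $n$ and valid however small the divergence is. For finite Gaussian mixtures, an equivalence between divergences and moment tensors was proved by \cite{Doss}, building on \cite{WuYang}. We borrow from them the use of polynomial interpolation and the idea of measuring entropy in moment coordinates.

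In section 1 we evaluate the information in one table. In section 2 we study a collection of tables, prove the optimality of the exact likelihood, and derive the conditions for consistency and the rates. The scope of the results is discussed in section 3; two longer calculations are in the appendices.

\section{The information in a single table}
\subsection{Notations and preliminary settings}
Let $R,C\ge2$ and $m=2R-1$. Let $\Theta$ be the set of $R\times C$ stochastic matrices and $\Theta_\delta$ the subset with all entries at least $\delta>0$. The rows of $P\in\Theta$ are written as column vectors $\bm p_i$ with elements $p_{ij}=p_{j\mid i}$. The row totals $r_1,\dots,r_R$ are fixed non negative integers with sum $n\ge1$. The vector $\bm Y$ of column totals is the sum of $R$ independent multinomial vectors with parameters $(r_i,\bm p_i)$. Its mean is $\bm\mu_P=\sum_ir_i\bm p_i$, and its probabilities $f_P(\bm y)$ are the coefficients of
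$$
F_P(\bm x)=\prod_{i=1}^R(\bm p_i\tr\bm x)^{r_i}=\sum_{\bm y}f_P(\bm y)\,\bm x^{\bm y}.
$$

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor and $|\cdot|$ for the largest modulus of the elements of a vector; products and exponentials of vectors are taken element by element. The letters $c$ and $K$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on $R$, $C$ and, in statements involving $\Theta_\delta$, on $\delta$; they never depend on the row totals.

For $P,Q\in\Theta$ put
$$
\Delta_k=\sum_ir_i\big(\bm q_i^{\otimes k}-\bm p_i^{\otimes k}\big),\qquad
\eps^2=\sum_{k=1}^m n^{-k}\|\Delta_k\|^2,\qquad \sigma=\max_{k\le m}\|\Delta_k\|.
$$
Note that $\sigma\le n^{m/2}\eps$ and that, since $\|\Delta_k\|\le2n$,
\begin{equation}\label{first}
\eps^2\le \|\Delta_1\|^2/n+4m .
\end{equation}
The Kullback--Leibler divergence and the Bhattacharyya distance,
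$$
\KL=\sum_{\bm y} f_P(\bm y)\log\frac{f_P(\bm y)}{f_Q(\bm y)},\qquad H=-\log\sum_{\bm y}\sqrt{f_P(\bm y)f_Q(\bm y)},
$$
are both additive over independent tables, and $2H\le\KL$ by Jensen's inequality.

\subsection{The generating function}
For a complex vector $\bm u$ let $S_k(\bm u)=\sum_ir_i\{(\bm q_i\tr\bm u)^k-(\bm p_i\tr\bm u)^k\}$, the form associated with $\Delta_k$. When $|\bm u|\le1/2$,
$$
F_Q(\one+\bm u)=F_P(\one+\bm u)\,e^{\Lambda(\bm u)},\qquad \Lambda(\bm u)=\sum_{k\ge1}(-1)^{k-1}S_k(\bm u)/k .
$$
The first Lemma says that $m$ terms control the whole series.

\begin{lemma}\label{L1}
For all $P,Q\in\Theta$:
\begin{description}
\item{(i)} $|S_k(\bm u)|\le Kk^m\sigma|\bm u|^k$ for every $k\ge1$ and every $\bm u$;
\item{(ii)} if $|\bm u|\le1/2$, then $|\Lambda(\bm u)|\le K\sigma$ and $|\Lambda(\bm u)|\le K\eps(1+\sqrt n|\bm u|)^m$;
\item{(iii)} there is a real $\bm u$ with $|\bm u|\le1/(2\sqrt n)$ and $|\Lambda(\bm u)|\ge c\eps$.
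\end{description}
\end{lemma}
{\sc Proof}
For (i) we may take $|\bm u|=1$. Let $t_0,\dots,t_m$ be the $2R$ numbers $\bm p_i\tr\bm u$, $\bm q_i\tr\bm u$, which lie in the unit disc. By Newton's interpolation formula, at each of these points
$$
t^k=\sum_{j\le\min(k,m)}h_{k-j}(t_0,\dots,t_j)\prod_{l<j}(t-t_l),
$$
where the complete symmetric polynomial $h_{k-j}$ is a sum of $\binom kj\le k^m$ monomials. Thus $S_k$ is a combination of $S_0=0,S_1,\dots,S_m$ with coefficients at most $Kk^m$, which gives (i). It follows that the terms of $\Lambda$ with $k>m$ add up to at most $K\sigma|\bm u|^{m+1}$ in modulus, and (ii) is obtained by bounding the other terms separately.

For (iii) put $\bm u=\bm v/\sqrt n$, with $\bm v$ real and $|\bm v|\le\rho\le1/2$. The first $m$ terms of $\Lambda$ form a polynomial in $\bm v$ whose coefficients have norm at least $c\eps$. All norms on polynomials of degree at most $m$ are equivalent, so its maximum modulus is at least $c\rho^m\eps$. The remaining terms are at most $K\rho^{m+1}\eps$; take $\rho$ to be a small constant. $\Box$

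\subsection{Bounds on the likelihood}
Let $\bm t$ range over $[-\pi,\pi]^{C-1}\times\{0\}$. Since $F_P$ is homogeneous, for $\bm x\ge\bm0$
\begin{equation}\label{inv}
f_P(\bm y)\,\bm x^{\bm y}=(2\pi)^{1-C}\int F_P(\bm xe^{\ii\bm t})\,e^{-\ii\bm t\tr\bm y}\,d\bm t .
\end{equation}
For a probability vector $\bm a$ we have $|\bm a\tr e^{\ii\bm t}|^2=1-\sum_{j,l}a_ja_l\{1-\cos(t_j-t_l)\}$. Keeping the terms with $l=C$ gives
\begin{equation}\label{decay}
|\bm p_i\tr(\bm xe^{\ii\bm t})|\le(\bm p_i\tr\bm x)\,e^{-c\|\bm t\|^2},\qquad P\in\Theta_\delta,\quad \bm x\in[1/2,1]^C .
\end{equation}

Lower bounds will come from the van der Waerden theorem \citep{Egorychev,Falikman}: the permanent of an $n\times n$ doubly stochastic matrix is at least $n!/n^n$. Suppose that $\bm\mu_P=\bm y$, and form the matrix with entries $p_{ij}/y_j$ in which row $i$ is repeated $r_i$ times and column $j$ is repeated $y_j$ times. It is doubly stochastic and its permanent is $f_P(\bm y)\prod_jy_j!/y_j^{y_j}$. Hence, by Stirling's formula,
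\begin{equation}\label{vdw}
f_P(\bm y)\ \ge\ n!\prod_j\frac{(y_j/n)^{y_j}}{y_j!}\ \ge\ c\,n^{-(C-1)/2}\qquad\mbox{if }\bm\mu_P=\bm y .
\end{equation}
The middle term is the likelihood under independence, so (\ref{vdw}) also proves the numerical finding of \cite{Forcina25} that no table with the observed margins has a smaller likelihood. As in \cite{LSW}, we combine it with matrix scaling.

\begin{lemma}\label{L2}
Let $P\in\Theta_\delta$, let $\bm y$ be any vector of counts with total $n$ and put $\zeta=1+\|\bm y-\bm\mu_P\|/\sqrt n$. There is $\bm x\in[0,1]^C$ with $|\bm x|=1$ such that
$$
|\bm x-\one|\le K\zeta/\sqrt n,\qquad f_P(\bm y)\,\bm x^{\bm y}\ge c\,n^{-(C-1)/2}F_P(\bm x).
$$
Moreover
\begin{equation}\label{gauss}
c\,e^{-K\zeta^2}\le n^{(C-1)/2}f_P(\bm y)\le K .
\end{equation}
\end{lemma}
{\sc Proof}
Minimize $F_P(\bm x)/\bm x^{\bm y}$ over the vectors $\bm x\ge\bm 0$ with the same support as $\bm y$. The ratio is scale invariant and $F_P(\bm x)\ge\delta^n$ when $|\bm x|=1$, so a minimizer with $|\bm x|=1$ exists. The stationarity equations say that the stochastic matrix $\tilde P$ with entries $p_{ij}x_j/\bm p_i\tr\bm x$ has $\bm\mu_{\tilde P}=\bm y$. Since $f_{\tilde P}(\bm y)=f_P(\bm y)\bm x^{\bm y}/F_P(\bm x)$, the second inequality follows from (\ref{vdw}). If $x_j$ is the smallest element of $\bm x$, then
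$$
\mu_{Pj}-y_j=\sum_ir_ip_{ij}\,\frac{\bm p_i\tr\bm x-x_j}{\bm p_i\tr\bm x}\ge n\delta^2(1-x_j),
$$
which proves the first. Next, bounding each Kullback--Leibler divergence by the corresponding chi-square,
$$
\log\frac{\bm x^{\bm y}}{F_P(\bm x)}=\sum_ir_i\sum_j\tilde p_{ij}\log\frac{\tilde p_{ij}}{p_{ij}}\le \frac{n|\bm x-\one|^2}{\delta^2}\le K\zeta^2,
$$
which gives the lower bound in (\ref{gauss}). The upper bound follows from (\ref{inv}) and (\ref{decay}) with $\bm x=\one$. $\Box$

The key estimate is that the log-likelihood is Lipschitz with respect to $\eps$ at every point of the sample space, even when $Q$ is far from $P$ entry by entry.

\begin{lemma}\label{L3}
Let $P,Q\in\Theta_\delta$ with $\eps\le1$, and let $\ell(\bm y)=\log\{f_Q(\bm y)/f_P(\bm y)\}$. For every $\bm y$,
$$
|\ell(\bm y)|\le K\eps\,\zeta^{A},\qquad A=2(3R+C+1).
$$
\end{lemma}
The proof is in Appendix A. When $\eps\le1$ we have $\|\bm\mu_Q-\bm\mu_P\|\le\sqrt n$, so by Hoeffding's inequality every moment of $\zeta$ is bounded under both $P$ and $Q$. Consequently, for each fixed $b$,
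\begin{equation}\label{mom}
E_P|\ell|^b+E_Q|\ell|^b\le K_b\,\eps^b\qquad(\eps\le1).
\end{equation}

\subsection{Main results}
\begin{theorem}\label{T1}
For any row totals, $H\ge c\eps^2$ for all $P,Q\in\Theta$, and
$$
c\eps^2\le 2H\le\KL\le K\eps^2\qquad\mbox{for all }P,Q\in\Theta_\delta .
$$
\end{theorem}
{\sc Proof}
Take $\bm u$ from Lemma \ref{L1}(iii), and put $\bm x=\one+\bm u$, $\Lambda=\Lambda(\bm u)$ and $g=\bm x^{\bm Y}/F_P(\bm x)$. Then $E_Pg=1$, $E_Qg=e^\Lambda$ and
$$
E_Pg^2=\prod_i\Big\{\frac{\sum_jp_{ij}x_j^2}{(\bm p_i\tr\bm x)^2}\Big\}^{r_i}\le(1+1/n)^n\le e;
$$
in the same way $E_Qg^2\le e^{1+2\Lambda}$. By the Cauchy--Schwarz inequality,
$$
|e^\Lambda-1|\le\sqrt e\,(1+e^\Lambda)\,\big\|\sqrt{f_P}-\sqrt{f_Q}\big\|\le\sqrt e\,(1+e^\Lambda)\sqrt{2H},
$$
so that $H\ge c\min(1,\eps^2)$. With $\bm\theta=\Delta_1/(2n)$, the same inequality and Hoeffding's lemma give
$$
e^{-2H}\le E_Pe^{\bm\theta\tr\bm Y}\,E_Qe^{-\bm\theta\tr\bm Y}\le\exp(-\bm\theta\tr\Delta_1+n\|\bm\theta\|^2),
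$$
that is $H\ge\|\Delta_1\|^2/(8n)$. By (\ref{first}), the two bounds imply $H\ge c\eps^2$.

Now let $P,Q\in\Theta_\delta$. If $\eps\le1$, (\ref{mom}) gives
$$
\KL=E_P(e^\ell-1-\ell)\le\tfrac12E_P\{\ell^2(1+e^\ell)\}=\tfrac12(E_P\ell^2+E_Q\ell^2)\le K\eps^2 .
$$
If $\eps>1$, use the upper bound in (\ref{gauss}) for $P$ and the lower bound for $Q$. They give $\KL\le K(1+E_P\|\bm Y-\bm\mu_Q\|^2/n)\le K(1+\|\Delta_1\|^2/n)\le K\eps^2$. $\Box$

For large tables the constants can be identified. Standardize the first $C-1$ elements of $\bm Y$ by their mean and their covariance matrix $\bm\Sigma$ under $P$; call the result $\bm Z$. Let $\Gamma_k$ be the $k$th cumulant tensor of $\bm Z$ under $Q$ minus that under $P$.

\begin{theorem}\label{T2}
Let the row totals and $P,Q\in\Theta_\delta$ vary in any way such that $n\to\infty$ and $0<\eps\to0$. Then
$$
2\,\KL=\{1+o(1)\}\sum_{k=1}^{2R-1}\frac{\|\Gamma_k\|^2}{k!}.
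$$
\end{theorem}
The proof is in Appendix B. The error is relative, so the formula applies even when the first cumulants agree and the divergence is a high negative power of $n$.

\subsection{Final comments}
By (\ref{first}), two matrices in $\Theta_\delta$ with the same expected column totals have a bounded divergence however large $n$ is. Thus the inconsistency discussed by \cite{Forcina25} is shared by all estimators based on one table.

Identifiability is a different matter. By Lemma \ref{L1}(i), $\eps=0$ if and only if the measures which put mass $r_i$ at $\bm p_i$ and at $\bm q_i$ have the same moments, and hence coincide. If different sets of rows have different totals, this forces $P=Q$. Therefore the condition $s\ge R(C-1)$, which Forcina needs for the empirical information matrix to be invertible, is not necessary for identifiability.

\section{Inference from a collection of two-way tables}
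\subsection{Introduction}
Consider $s$ independent local units with row totals $\bm r_h$, sizes $n_h\ge1$ and a common matrix $P$. Let $L(P)$ be the exact likelihood of their column totals and $N=\sum_hn_h$. By Theorem \ref{T1}, the divergences between the joint distributions under $P,Q\in\Theta_\delta$ are of order $d(P,Q)^2$, defined in (\ref{dist}). In particular, by the Bretagnolle--Huber inequality, the two error probabilities of any test of $P$ against $Q$ add up to at least
\begin{equation}\label{lower}
\tfrac12\exp\{-Kd(P,Q)^2\}.
\end{equation}

Let $P^{(k)}$ be the $R\times C^k$ matrix with rows $\bm p_i^{\otimes k}$ and $\bm G_k=\sum_hn_h^{-k}\bm r_h\bm r_h\tr$. Then
$$
d(P,Q)^2=\sum_{k=1}^m\big\|\bm G_k^{1/2}(Q^{(k)}-P^{(k)})\big\|^2 ,
$$
so $d$ is the Euclidean distance between the images of $P$ and $Q$ in a space of dimension $\nu=R\sum_{k\le m}C^k$. This dimension does not depend on the units, which is why the next result is uniform.

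\subsection{The accuracy of maximum likelihood}
\begin{theorem}\label{T3}
The following hold for all $s$, all row totals and all $t\ge0$.
\begin{description}
\item{(i)} If $P\in\Theta_\delta$ and $b=2\nu$, then
\begin{equation}\label{sup}
E_P\sup\big\{[L(Q)/L(P)]^{1/b}:\ Q\in\Theta_\delta,\ d(P,Q)\ge t\big\}\le Ke^{-ct^2}.
\end{equation}
In particular, if $\hat P$ maximizes $L$ over a closed subset of $\Theta_\delta$ containing $P$, then $\Pr\{d(\hat P,P)\ge t\}\le Ke^{-ct^2}$.
\item{(ii)} If $P\in\Theta$ and $\hat P$ maximizes $L$ over $\Theta$, then $\Pr\{d(\hat P,P)\ge t\}\le KN^{RC}e^{-ct^2}$.
\end{description}
\end{theorem}
{\sc Proof}
(i) We follow the method of \citet[Chapter I]{IH}. Put $W(Q)=[L(Q)/L(P)]^{1/b}$. By Jensen's inequality and Theorem \ref{T1},
\begin{equation}\label{single}
E_PW(Q)\le\exp\{-c_0d(P,Q)^2\}
\end{equation}
for some constant $c_0>0$. Let $Q,Q^*\in\Theta_\delta$ with $d(Q,Q^*)\le1$, and write $\xi=\log\{L(Q^*)/L(Q)\}=\sum_h\ell_h$. Summing over the sample space,
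$$
E_P|W(Q)-W(Q^*)|^b=\sum\big|L(Q)^{1/b}-L(Q^*)^{1/b}\big|^b\le E_Q|\xi|^b+E_{Q^*}|\xi|^b .
$$
Under either distribution, the mean of $\xi$ is at most $Kd(Q,Q^*)^2$ in modulus by Theorem \ref{T1}. The Marcinkiewicz--Zygmund and Minkowski inequalities bound the $L^b$ norm of the centred sum by $K(\sum_h\|\ell_h\|_{L^b}^2)^{1/2}$, which is at most $Kd(Q,Q^*)$ by (\ref{mom}). Hence
\begin{equation}\label{incr}
E_P|W(Q)-W(Q^*)|^b\le Kd(Q,Q^*)^b .
\end{equation}

Consider the shell $\{Q\in\Theta_\delta:\ t\le d(P,Q)\le t+1\}$ and let $0<\eta\le1$. For $l\ge0$ choose in it a maximal $\eta2^{-l}$-separated set ${\cal M}_l$; a volume comparison shows that it has at most $\{K(t+1)2^l/\eta\}^\nu$ points. Link each point of ${\cal M}_{l+1}$ to a nearest point of ${\cal M}_l$. By (\ref{incr}), the largest increment of $W$ along these links has expectation at most $K\{(t+1)2^l/\eta\}^{1/2}\eta2^{-l}$. By Lemma \ref{L3}, $W$ is continuous with respect to $d$. Its supremum on the shell is therefore at most its maximum on ${\cal M}_0$ plus the sum of these largest increments, and by (\ref{single}) it has expectation at most
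$$
\{K(t+1)/\eta\}^\nu e^{-c_0t^2}+K\{(t+1)\eta\}^{1/2}.
$$
With $\eta=\exp\{-c_0t^2/(2\nu)\}$ this is at most $Ke^{-ct^2}$. Adding the shells at $t,t+1,\dots$ proves (\ref{sup}). The bound for $\hat P$ follows from $W(\hat P)\ge1$ and Markov's inequality.

(ii) Given $Q\in\Theta$, let $Q^*$ be the matrix with entries $\lceil Nq_{ij}\rceil$, scaled so that its rows sum to 1. Then $q_{ij}\le(1+C/N)q^*_{ij}$, so $L(Q)\le e^CL(Q^*)$. Also $\|Q-Q^*\|\le K/N$, so $d(Q,Q^*)\le K$. If $d(\hat P,P)\ge t$, one of at most $(N+1)^{RC}$ matrices $Q^*$ thus has $d(P,Q^*)\ge t-K$ and $L(Q^*)\ge e^{-C}L(P)$. Apply Markov's inequality to each $\{L(Q^*)/L(P)\}^{1/2}$, using the first statement of Theorem \ref{T1}. $\Box$

\begin{remark}
By (\ref{sup}), the region $\{Q\in\Theta_\delta:L(Q)\ge e^{-u}\max_{\Theta_\delta}L\}$ contains $P$ with probability at least $1-Ke^{-u/b}$, and lies within $d$-distance $t$ of $P$ with probability at least $1-Ke^{u/b-ct^2}$. Conversely, by Pinsker's inequality, any confidence region of level $1-\alpha$ on $\Theta_\delta$ contains a given $Q$ with probability at least $1-\alpha-Kd(P,Q)$. Likelihood regions thus have the smallest possible $d$-radius up to a constant, even where the model is not identifiable.
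\end{remark}

\subsection{When Ecological Inference is possible}
Fix an infinite sequence of row totals $\bm r_1,\bm r_2,\dots$, and let $\hat P_s$ maximize the likelihood of the first $s$ units over $\Theta_\delta$. Define the subspaces
$$
\cU_k=\Big\{\bm u\in\mathbb R^R:\ \sum_{h=1}^\infty\frac{(\bm r_h\tr\bm u)^2}{n_h^k}<\infty\Big\},\qquad \cV_k=\cU_k^\perp ,
$$
so that $\cU_1\subseteq\cU_2\subseteq\cdots$ and $\cV_1\supseteq\cV_2\supseteq\cdots$. Goodman's regression, with weights $1/n_h$, has cross-product matrix $\bm G_1$; its variance tends to 0 if and only if $\cU_1=\{\bm0\}$.

\begin{definition}
We write $Q\sim P$ if
\begin{equation}\label{equiv}
\sum_iv_i\,\bm q_i^{\otimes k}=\sum_iv_i\,\bm p_i^{\otimes k}\qquad\mbox{for all }\bm v\in\cV_k,\quad k=1,\dots,2R-1 .
\end{equation}
A matrix $P\in\Theta$ with positive entries is {\bf estimable} if no other such matrix satisfies $Q\sim P$.
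\end{definition}

\begin{theorem}\label{T4}
Let $P,Q\in\Theta_\delta$. The distributions of the infinite sequence of column totals under $P$ and $Q$ are mutually absolutely continuous if $Q\sim P$, and mutually singular otherwise. Under $P$, the Euclidean distance from $\hat P_s$ to $\{Q\in\Theta_\delta:Q\sim P\}$ tends to 0 in probability. Hence a continuous function $\psi$ on $\Theta_\delta$ has a consistent estimator if and only if it is constant on the equivalence classes, and then $\psi(\hat P_s)$ is consistent.
\end{theorem}
{\sc Proof}
Let $d_s$ be the distance (\ref{dist}) for the first $s$ units. It increases with $s$, and it stays bounded if and only if every column of $Q^{(k)}-P^{(k)}$ is in $\cU_k$ for all $k\le m$, which is (\ref{equiv}). By the theorem of \cite{Kakutani}, two infinite product measures with equivalent factors are equivalent when the Bhattacharyya distances of the factors have a finite sum, and singular otherwise. The first claim now follows from Theorem \ref{T1}.

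The matrices of $\Theta_\delta$ at Euclidean distance at least $\eta>0$ from the class of $P$ form a compact set. On it the continuous functions $d_s(P,\cdot)$ increase to infinity pointwise, hence uniformly, so Theorem \ref{T3}(i) gives the second claim. Finally, convergence in probability is preserved by an equivalent change of measure, so no estimator can have different limits under $P$ and under $Q\sim P$. $\Box$

Thus what the margins eventually reveal is exactly the list of tensors in (\ref{equiv}). If $P$ is estimable, maximum likelihood is consistent at $P$ for any $\delta\le\min p_{ij}$. If it is not, every estimator fails at $P$ or at a matrix equivalent to it.

When $R\le C$, which includes the usual square tables, the equations (\ref{equiv}) can be solved. Let $\bm e_i$ denote the unit vectors, and suppose that no row is negligible:
\begin{equation}\label{rare}
\sum_h(r_{hi}/n_h)^2=\infty,\qquad i=1,\dots,R .
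\end{equation}
Put rows $i$ and $j$ in the same {\bf block} if their totals are asymptotically proportional, in the sense that $\sum_h(r_{hi}-\kappa r_{hj})^2/n_h^2<\infty$ for some $\kappa>0$. This is an equivalence relation because $\cU_2$ is a subspace.

\begin{theorem}\label{T5}
Let $R\le C$ and assume (\ref{rare}). All positive matrices $P\in\Theta$ of rank $R$ are estimable if and only if each block $B$ satisfies at least one of the following conditions:
\begin{description}
\item{(a)} $\sum_h(\bm r_h\tr\bm u)^2/n_h=\infty$ for every $\bm u\ne\bm0$ supported on $B$;
\item{(b)} $\sum_hr_{hi}^2/n_h^3=\infty$ for $i\in B$, and $\sum_h(r_{hi}-r_{hj})^2/n_h=\infty$ for distinct $i,j\in B$.
\end{description}
\end{theorem}
{\sc Proof}
By (\ref{rare}), $\cU_2$ contains no non negative vector other than $\bm0$. By Stiemke's lemma, $\cV_2$ then contains a vector $\bm w$ with positive elements; let $\bm W=\diag(\bm w)$. If $\bm e_i-\kappa\bm e_j\in\cU_2$, orthogonality to $\bm w$ gives $\kappa=w_i/w_j$. Hence $i$ and $j$ are in the same block if and only if $v_i/w_i=v_j/w_j$ for all $\bm v\in\cV_2$.

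{\it Sufficiency.} Let $P$ have rank $R$ and $Q\sim P$. From $Q\tr\bm WQ=P\tr\bm WP$, the two matrices have the same row space, so $Q=TP$ with $T$ invertible and $T\one=\one$. Since $P$ has a right inverse, (\ref{equiv}) holds also with $Q$ and $P$ replaced by $T$ and the identity $I$.

For $k=2$ this reads $T\tr\diag(\bm v)T=\diag(\bm v)$ for all $\bm v\in\cV_2$. In particular $T\tr\bm W=\bm WT^{-1}$, and it follows that $T$ commutes with $\bm W^{-1}\diag(\bm v)$. Thus $T$ is block diagonal, with blocks $T_B$. For $k=1$, each column of $T-I$ is in $\cU_1$, and it is supported on a single block. So $T_B=I$ under (a).

Under (b), some $\bm v\in\cV_3\subseteq\cV_2$ does not vanish on $B$, and there it is a multiple of $\bm w$. Take (\ref{equiv}) for this $\bm v$ and $k=3$, restrict it to $B$, and contract it with a vector $\bm a$ having distinct elements. This gives $T_B\tr\bm W_B\diag(T_B\bm a)T_B=\bm W_B\diag(\bm a)$, that is
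$$
\diag(T_B\bm a)\,T_B=T_B\,\diag(\bm a).
$$
Each row of $T_B$ then has at most one non zero entry. As $T_B$ is invertible and $T_B\one=\one$, it is a permutation matrix. If $T_B\neq I$, some column of $T-I$ is $\bm e_i-\bm e_j\in\cU_1$ with $i\ne j$, contrary to (b). Therefore $Q=P$.

{\it Necessity.} Let $B$ satisfy neither condition. If $\bm e_i-\bm e_j\in\cU_1$ for some $i\ne j$, exchanging rows $i$ and $j$ of $P$ gives a different matrix equivalent to $P$. Otherwise $\bm e_i\in\cU_3$ for some $i\in B$, and so for all $i\in B$, because $\cU_2\subseteq\cU_3$. Take $\bm u\in\cU_1$, $\bm u\neq\bm0$, supported on $B$, and let
$$
T=I-2\,\bm u\bm u\tr\bm W/(\bm u\tr\bm W\bm u),\qquad Q=TP .
$$
Since $\bm w\tr\bm u=0$, we have $T\one=\one$. The equations (\ref{equiv}) hold for $k=1$ because the columns of $Q-P$ are multiples of $\bm u$. They hold for $k=2$ because $T\tr\bm WT=\bm W$ and $T$ acts only on $B$, where each $\bm v\in\cV_2$ is a multiple of $\bm w$. They hold for $k\ge3$ because $\cV_k$ vanishes on $B$. Finally, $Q\ne P$ when $P$ has rank $R$, and $Q$ is positive when all the entries of $P$ are close enough to $1/C$. $\Box$

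The simultaneous diagonalizations in this proof are those used in source separation \citep{PhamCardoso} and in tensor decomposition \citep{Leurgans}. Condition (a) is Goodman's condition, but it is needed only within blocks, and it always holds for a block with one row.

\begin{example}\label{Ex1}
Suppose that the shares $\bm r_h/n_h$ alternate between two positive vectors $\bm w$ and $\bm w^*$ whose ratios $w_i/w_i^*$ are distinct. Every block is a single row. So every positive $P$ of rank $R$ is estimable, whatever the sizes of the units, although the regression is singular as soon as $R\ge3$.
\end{example}

\begin{corollary}\label{C1}
Suppose that all units have the same composition: $\bm r_h=n_h\bm w$ with $\bm w$ positive.
\begin{description}
\item{(i)} If $R\le C$, all positive $P$ of rank $R$ are estimable if and only if the $w_i$ are distinct and $\sum_hn_h^{-1}=\infty$.
\item{(ii)} For any $R$ and $C$, all positive $P$ are estimable if and only if different sets of rows have different total shares and $\sum_hn_h^{-(2R-3)}=\infty$.
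\end{description}
\end{corollary}
{\sc Proof}
There is a single block and it violates (a), so (i) follows from Theorem \ref{T5}. For (ii), note that $\cV_k$ is spanned by $\bm w$ if $\sum_hn_h^{2-k}=\infty$, and is $\{\bm0\}$ otherwise. If the series diverges for $k=m$, then $Q\sim P$ if and only if the measures with masses $w_i$ at $\bm p_i$ and at $\bm q_i$ coincide, by Lemma \ref{L1}(i). This implies $Q=P$ when different sets of rows have different shares. If instead two sets have the same share, let $P$ have rows $\bm a$ on the first set and $\bm a^*\ne\bm a$ elsewhere, and define $Q$ likewise from the second set; then $Q\sim P$ and $Q\ne P$.

Suppose finally that the series converges for $k=m$. By the Borsuk--Ulam theorem, the $R-1$ odd equations $\sum_iw_i\xi_i^k=0$, $k=1,3,\dots,2R-3$, have a solution on the unit sphere of $\mathbb R^R$. Take a positive probability vector $\bm a$ and a small $\bm b\ne\bm0$ with $\one\tr\bm b=0$, and put $\bm p_i=\bm a+\xi_i\bm b$ and $\bm q_i=\bm a-\xi_i\bm b$. Then $\Delta_k=0$ for all $k\le2R-2$, so $Q\sim P$ and $Q\ne P$. $\Box$

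The last construction, when different sets of rows have different shares, gives two different distributions with $\Delta_1=\dots=\Delta_{2R-2}=0$. So the term $k=2R-1$ in (\ref{dist}) cannot be dropped.

In the setting of (i), let $T\one=\one$ and $T\tr\diag(\bm w)T=\diag(\bm w)$. Then $P$ and $TP$ give the same mean and covariance matrix in every unit, and these $T$ form a group of dimension $(R-1)(R-2)/2$. For $R\ge3$, any normal approximation to the likelihood is therefore constant along a manifold through the truth, while the exact likelihood is consistent.

\subsection{Rates of estimation}
We return to a finite collection of units with arbitrary row totals. Let $\bm D_h=\diag(\bm r_h)$ and, for an $R\times R$ matrix $X$, define
$$
J(X)=\sum_{h=1}^s\Big\{\frac{\|X\tr\bm r_h\|^2}{n_h}+\frac{\|\bm D_hX+X\tr\bm D_h\|^2}{n_h^2}+\frac{\|\bm D_hX\|^2}{n_h^3}\Big\}.
$$
Let $\lambda$ be the minimum of $J(X)$ subject to $X\one=\bm0$ and $\|X\|=1$. This is an eigenvalue which can be computed from the row totals alone.

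\begin{theorem}\label{T6}
Let $P_0\in\Theta$ be positive and of rank $R$. There are a closed neighbourhood $\Theta_0$ of $P_0$ in $\Theta$ and constants $c,K$, all depending only on $P_0$, such that for all $s$ and all row totals
$$
c\min(1,\lambda^{-1})\le\inf_{\tilde P}\sup_{P\in\Theta_0}E_P\|\tilde P-P\|^2\le K\min(1,\lambda^{-1}),
$$
where the infimum is over all estimators. The upper bound is attained by maximum likelihood over $\Theta_0$.
\end{theorem}
{\sc Proof}
Complete the rows of $P_0$ to a basis of $\mathbb R^C$ with $C-R$ vectors whose elements sum to 0. If $\Theta_0$ is a small ball and $P,Q\in\Theta_0$, the rows of $(P+Q)/2$ and the same $C-R$ vectors form a uniformly well conditioned basis. In this basis $\bm p_i$ and $\bm q_i$ become $\bm e_i\mp\bm z_i/2$. Let $Z=(X\ \ X^*)$ be the matrix with rows $\bm z_i$, where $X$ is $R\times R$; then $X\one=\bm0$. For a unit with row totals $\bm r$ and $\bm D=\diag(\bm r)$, in these coordinates,
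\begin{align*}
\Delta_1&=Z\tr\bm r,\qquad \Delta_2=\sum_ir_i(\bm e_i\otimes\bm z_i+\bm z_i\otimes\bm e_i),\\
\Delta_3&=\sum_ir_i\big(\bm e_i\otimes\bm e_i\otimes\bm z_i+\bm e_i\otimes\bm z_i\otimes\bm e_i+\bm z_i\otimes\bm e_i\otimes\bm e_i+\tfrac14\bm z_i^{\otimes3}\big).
\end{align*}
The entry $(i,i,j)$ of the linear part of $\Delta_3$ is $r_iz_{ij}$ if $j\ne i$ and $3r_iz_{ii}$ if $j=i$. The cubic part has norm at most $K\|Z\|^2\|\bm DZ\|$. So $\|\Delta_3\|\ge c\|\bm DZ\|$ when $\Theta_0$ is small, while $\|\Delta_k\|\le K\|\bm DZ\|$ for all $k\le m$. Hence $d(P,Q)^2$ is within constant factors of
\begin{equation}\label{local}
J(X)+\sum_h\Big\{\frac{\|(X^*)\tr\bm r_h\|^2}{n_h}+\frac{\|\bm D_hX^*\|^2}{n_h^2}\Big\}.
\end{equation}
A column $\bm u$ of $X^*$ contributes to the last sum at least $cJ\{\bm u(\bm e_1-\bm e_2)\tr\}\ge c\lambda\|\bm u\|^2$. Therefore $d(P,Q)^2\ge c\lambda\|P-Q\|^2$ on $\Theta_0$, and the upper bound follows from Theorem \ref{T3}(i).

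For the lower bound, let $X$ attain $\lambda$ and take $P,Q=P_0\mp\eta XP_0/2$ with $\eta=c\min(1,\lambda^{-1/2})$. Both matrices are in $\Theta_0$, $\|P-Q\|\ge c\eta$, and $d(P,Q)\le K$ by (\ref{local}). An estimator yields a test by choosing the nearer of the two, so (\ref{lower}) completes the proof. $\Box$

\begin{example}\label{Ex2}
Let $3\le R\le C$, let all units have size $n$, and let all shares $r_{hi}/n$ be bounded away from 0. Suppose that the empirical covariance matrix of the shares has $R-1$ eigenvalues of order $\tau^2$. Then
$$
\lambda\asymp s\,(n\tau^2+1/n).
$$
The first and third terms of $J$ give the lower bound. For the upper bound take $X=\diag(\bar{\bm w})^{-1}\bm A$, where $\bar{\bm w}$ is the average share and $\bm A\ne\bm 0$ is antisymmetric with $\bm A\one=\bm0$. The mean squared error of regression is of order $1/(sn\tau^2)$, so regression has the optimal rate exactly when $n\tau$ is bounded away from 0. With identical units the optimal rate is $n/s$: there must be many more polling stations than voters per station. For the two compositions of Example \ref{Ex1}, instead, the second term of $J$ alone gives $\lambda\ge cs$.
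\end{example}

\section{Discussion}
In the simulation of \cite{Forcina25} the row totals are multinomial with fixed probabilities, which corresponds to $\tau^2\asymp1/n$ in Example \ref{Ex2}. The best mean squared error is then of order $1/s$, it does not improve with the size of the units, and regression attains this order. This agrees with the similar errors he observed for the three methods. Theorem \ref{T2} refines the comparison. For contrasts which leave the overall column totals unchanged, the terms $k=1$ and $k=2$ are in general of the same order in this design, and the others are smaller by a factor $1/n$. With large units, regression thus ignores a fixed fraction of the information, whereas the first two cumulants carry almost all of it. The exact likelihood becomes indispensable when, as in Corollary \ref{C1}, some rows keep almost fixed proportions.

The results have three limitations. The constants depend on $R$, $C$ and $\delta$, and we have not tried to make them numerically useful. Near the boundary of $\Theta$ we prove only the lower bound in Theorem \ref{T1} and Theorem \ref{T3}(ii), which loses a factor $\log N$ in $d^2$; a zero probability can carry more information than (\ref{dist}) indicates. Lastly, everything is derived under the assumption of independent voters with common transition probabilities. Our impossibility results remain valid in any larger model, but the information in the terms $k\ge2$ can be distorted by overdispersion, and none of the terms protects against confounding, for which see \cite{Kuriwaki}.

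\section*{Appendix A: the likelihood ratio}
We first need a bound on $F_Q-F_P$ which is proportional to $\sigma$ even near the zeros of $F_P$. Put $F_P^+(\bm z)=\prod_i(|\bm p_i\tr\bm z|+18R/n)^{r_i}$.

\begin{lemma}\label{L4}
For all $P,Q\in\Theta$ and every complex $\bm z$ with $|\bm z|\le1$,
$$
|F_Q(\bm z)-F_P(\bm z)|\le Kn^{2R}\sigma\,\{F_P^+(\bm z)+F_Q^+(\bm z)\}.
$$
\end{lemma}
{\sc Proof}
Let $t_0,\dots,t_m$ be the numbers $\bm p_i\tr\bm z$, $\bm q_i\tr\bm z$. For a complex variable $\omega$ put $\Pi_P(\omega)=\prod_i(\omega+\bm p_i\tr\bm z)^{r_i}$, and define $\Pi_Q$ in the same way. The logarithmic derivative of $\Pi_Q/\Pi_P$ has the form $G(\omega)/\prod_l(\omega+t_l)$ with $G$ a polynomial, and for large $\omega$ it equals $\sum_{k\ge1}(-1)^kS_k(\bm z)\omega^{-k-1}$. Comparing the two expressions, $G$ has degree at most $2R-2$, and its coefficients are bounded combinations of $S_1(\bm z),\dots,S_m(\bm z)$; so they are at most $K\sigma$ in modulus.

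Choose $\rho\in(0,9R/n]$ at distance at least $1/n$ from the $4R$ numbers $|\mathrm{Re}\,t_l|$ and $|\mathrm{Im}\,t_l|$; the excluded values have measure at most $8R/n$. The four lines $\mathrm{Re}\,\omega=\pm\rho$, $\mathrm{Im}\,\omega=\pm\rho$ stay at distance at least $1/n$ from every $-t_l$. On them the logarithmic derivative is at most $K\sigma n^{2R}(1+|\omega|)^{-2}$ in modulus. Integrating from infinity, where $\Pi_Q/\Pi_P=1$, we find $\Pi_Q=\Pi_Pe^\beta$ on these lines with $|\beta|\le K\sigma n^{2R}$. Since
\begin{equation}\label{exp}
|e^\beta-1|\le|\beta|\max(1,|e^\beta|),
\end{equation}
the polynomial $\Pi_Q-\Pi_P$ obeys the stated bound on the boundary of the square enclosed by the four lines, where $|\omega|\le18R/n$. By the maximum principle it obeys the same bound at $\omega=0$. $\Box$

\medskip\noindent{\sc Proof of Lemma \ref{L3}}
Take $\bm x$ from Lemma \ref{L2}, applied to $P$. By (\ref{inv}),
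\begin{equation}\label{ratio}
|e^{\ell}-1|\le\frac{Kn^{(C-1)/2}}{F_P(\bm x)}\int\big|F_Q(\bm xe^{\ii\bm t})-F_P(\bm xe^{\ii\bm t})\big|\,d\bm t .
\end{equation}

We start with a crude bound. As $\bm p_i\tr\bm x\ge\delta$, we have $F_P^+(\bm xe^{\ii\bm t})\le KF_P(\bm x)$, and likewise for $Q$. Put $\gamma=n^{2R+C}\sigma$. If $\gamma$ is below a small constant, Lemma \ref{L4} at $\bm z=\bm x$ gives $F_Q(\bm x)\le3F_P(\bm x)$. Then (\ref{ratio}) and Lemma \ref{L4} give $|e^\ell-1|\le K\gamma\le1/2$, so $|\ell|\le K\gamma$. Otherwise, since both probabilities lie in $[\delta^n,1]$, we have $|\ell|\le n\log(1/\delta)\le Kn\gamma$. In both cases, using $\sigma\le n^R\eps$,
$$
|\ell|\le Kn^{3R+C+1}\eps .
$$
This proves the Lemma when $\zeta\ge c_1\sqrt n$, for any fixed $c_1>0$.

Now let $\zeta<c_1\sqrt n$, with $c_1$ so small that $|\bm x-\one|\le1/4$, and let $c_2\in(0,1]$ be a constant to be chosen. If $\eps\zeta^m\ge c_2$, apply (\ref{gauss}) to $P$ and $Q$, recalling that $\|\bm\mu_Q-\bm\mu_P\|\le\sqrt n$; this gives $|\ell|\le K\zeta^2\le(K/c_2)\eps\zeta^{m+2}$.

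If $\eps\zeta^m<c_2$, Lemma \ref{L1}(ii) gives $F_Q(\bm x)\le KF_P(\bm x)$. For $|\bm t|\le1/4$, the vector $\bm u=\bm xe^{\ii\bm t}-\one$ has $|\bm u|\le1/2$ and $\sqrt n|\bm u|\le K\zeta+\sqrt n|\bm t|$. By Lemma \ref{L1}(ii), (\ref{exp}) and (\ref{decay}), the integrand in (\ref{ratio}) is then at most
\begin{equation}\label{near}
K\eps\,(\zeta+\sqrt n|\bm t|)^m\,e^{-cn\|\bm t\|^2}F_P(\bm x).
\end{equation}
For $|\bm t|>1/4$, (\ref{decay}) gives $F_P^+(\bm xe^{\ii\bm t})\le Ke^{-cn}F_P(\bm x)$, and likewise for $Q$. By Lemma \ref{L4} the integrand is then at most
\begin{equation}\label{far}
K\eps\,n^{3R}e^{-cn}F_P(\bm x).
\end{equation}
Integration gives $|e^\ell-1|\le K\eps\zeta^m$, with $K$ independent of $c_2$. Choosing $c_2$ so that $Kc_2\le1/2$, we obtain $|\ell|\le2K\eps\zeta^m$. Since $m+2\le A$, the proof is complete. $\Box$

\section*{Appendix B: the exact constants}
{\sc Proof of Theorem \ref{T2}}
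The eigenvalues of $\bm\Sigma$ are of order $n$. For $\bm\theta$ with $\theta_C=0$, the difference between the cumulant generating functions of $\bm Y$ under $Q$ and $P$ is $\Lambda(e^{\bm\theta}-\one)$. By Lemma \ref{L1}(ii), this analytic function is at most $K\sigma$ in modulus for $|\bm\theta|\le1/4$, and at most $K\eps$ for $|\bm\theta|\le1/(4\sqrt n)$. By Cauchy's estimates, $\|\Gamma_k\|\le K\eps$ for $k\le m$, and the Taylor remainder of order $m$ is at most $K\sigma|\bm\theta|^{m+1}$ for $|\bm\theta|\le1/8$. Recall that $\sigma\le n^{m/2}\eps$. Hence the characteristic functions $\phi_P$, $\phi_Q$ of $\bm Z$ satisfy, for each fixed $\bm v\in\mathbb R^{C-1}$,
$$
\phi_Q(\bm v)-\phi_P(\bm v)=e^{-\|\bm v\|^2/2}\sum_{k=1}^m\frac{\langle\Gamma_k,(\ii\bm v)^{\otimes k}\rangle}{k!}+o(\eps),
$$
where we used $\phi_P(\bm v)\to e^{-\|\bm v\|^2/2}$ and $\eps\to0$.

The derivation of (\ref{near}) and (\ref{far}) applies also with $\bm x=\one$ and $\zeta$ replaced by 1. These bounds and (\ref{decay}) allow us to pass to the limit in (\ref{inv}) by dominated convergence. Let $\varphi$ be the standard normal density and $\mathit{He}_k=(-\nabla)^{\otimes k}\varphi/\varphi$ the Hermite tensors, and let $\bm z$ be the value of $\bm Z$ at $\bm y$. Uniformly in $\bm y$,
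$$
\sqrt{\det\bm\Sigma}\;f_P(\bm y)=\varphi(\bm z)+o(1),\qquad
\sqrt{\det\bm\Sigma}\;\{f_Q(\bm y)-f_P(\bm y)\}=\varphi(\bm z)g(\bm z)+o(\eps),
$$
where $g=\sum_{k\le m}\langle\Gamma_k,\mathit{He}_k\rangle/k!$. Thus $\ell=g(\bm z)+o(\eps)$ uniformly for bounded $\bm z$.

Now $0\le e^\ell-1-\ell\le\ell^2(1+e^\ell)/2$, and Lemma \ref{L3} shows that the contribution of $\|\bm z\|>M$ to $\KL/\eps^2$ tends to 0 uniformly as $M\to\infty$. The polynomial $g/\eps$ has bounded coefficients, so the orthogonality of Hermite polynomials gives
$$
2\,\KL=\int g^2\varphi+o(\eps^2)=\sum_{k=1}^m\frac{\|\Gamma_k\|^2}{k!}+o(\eps^2).
$$
Since $\KL\ge c\eps^2$ by Theorem \ref{T1}, the error is relative. $\Box$

\begin{thebibliography}{99}
\bibitem[Brown and Payne(1986)]{BrownPayne} Brown PJ, Payne CD (1986) Aggregate data, ecological regression, and voting transitions. Journal of the American Statistical Association 81:452--460
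\bibitem[Daskalakis et al(2015)]{DKT} Daskalakis C, Kamath G, Tzamos C (2015) On the structure, covering, and learning of Poisson multinomial distributions. In: Proceedings of the 56th IEEE Symposium on Foundations of Computer Science
\bibitem[Diakonikolas et al(2016)]{DKS} Diakonikolas I, Kane DM, Stewart A (2016) The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In: Proceedings of the 48th ACM Symposium on Theory of Computing
\bibitem[Doss et al(2023)]{Doss} Doss N, Wu Y, Yang P, Zhou HH (2023) Optimal estimation of high-dimensional Gaussian location mixtures. Annals of Statistics 51:62--95
\bibitem[Egorychev(1981)]{Egorychev} Egorychev GP (1981) The solution of van der Waerden's problem for permanents. Advances in Mathematics 42:299--305
\bibitem[Falikman(1981)]{Falikman} Falikman DI (1981) Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. Mathematical Notes 29:475--479
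\bibitem[Forcina(2025)]{Forcina25} Forcina A (2025) The marginal likelihood of two-way tables and ecological inference. arXiv:2502.20177
\bibitem[Goodman(1953)]{Goodman} Goodman LA (1953) Ecological regressions and behavior of individuals. American Sociological Review 18:663--664
\bibitem[Ibragimov and Has'minskii(1981)]{IH} Ibragimov IA, Has'minskii RZ (1981) Statistical Estimation: Asymptotic Theory. Springer, New York
\bibitem[Kakutani(1948)]{Kakutani} Kakutani S (1948) On equivalence of infinite product measures. Annals of Mathematics 49:214--224
\bibitem[Kuriwaki and McCartan(2026)]{Kuriwaki} Kuriwaki S, McCartan C (2026) The role of confounders and linearity in ecological inference: a reassessment. arXiv:2601.07668
\bibitem[Leurgans et al(1993)]{Leurgans} Leurgans SE, Ross RT, Abel RB (1993) A decomposition for three-way arrays. SIAM Journal on Matrix Analysis and Applications 14:1064--1083
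\bibitem[Linial et al(2000)]{LSW} Linial N, Samorodnitsky A, Wigderson A (2000) A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. Combinatorica 20:545--568
\bibitem[Pham and Cardoso(2001)]{PhamCardoso} Pham DT, Cardoso JF (2001) Blind separation of instantaneous mixtures of nonstationary sources. IEEE Transactions on Signal Processing 49:1837--1848
\bibitem[Plackett(1977)]{Plackett77} Plackett RL (1977) The marginal totals of a $2\times2$ table. Biometrika 64:37--42
\bibitem[Roos(2002)]{Roos} Roos B (2002) Multinomial and Krawtchouk approximations to the generalized multinomial distribution. Theory of Probability and its Applications 46:103--117
\bibitem[Steel et al(2004)]{Steel} Steel DG, Beh EJ, Chambers RL (2004) The information in aggregate data. In: King G, Rosen O, Tanner MA (eds) Ecological Inference: New Methodological Strategies. Cambridge University Press, pp 51--68
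\bibitem[Voldoire et al(2024)]{Voldoire} Voldoire T, Chopin N, Rateau G, Ryder RJ (2024) Saddlepoint Monte Carlo and its application to exact ecological inference. arXiv:2410.18243
\bibitem[Wakefield(2004)]{Wakefield} Wakefield J (2004) Ecological inference for $2\times2$ tables (with discussion). Journal of the Royal Statistical Society A 167:385--445
\bibitem[Wu and Yang(2020)]{WuYang} Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics 48:1981--2007
\end{thebibliography}
\end{document}
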